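# Sharp Hindsight Bounds for Gated Gain Adaptation in PD-like Fault Tolerant Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gating is added to adaptive PD controllers to avoid unnecessary gain. This article measures how much gain is unnecessary, by comparison with gains selected in hindsight for the same perturbation signal. The loop is of second order, its proportional and derivative increments are linearly coupled so that it is positive real, and the leakage lies below an explicit limit. For every gate bounded away from zero, the excess energy of the filtered error is bounded independently of the plant and of the fault size. The two constants in the bound against fixed gains are sharp. When error energy and supplied gain are priced together, a suitably tuned ungated law costs at most $1+\sqrt3/2$ times as much as the best fixed gain. If the horizon is unknown and the input gain is known only from below, no deterministic causal gain law achieves a smaller factor. The error-integrating gate achieves no finite factor, but under a constant residual it enforces a prescribed mean error for every bounded fault.

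## 1 Introduction

Dallabona, Puig, Blanke and Papageorgiou [1] recently proposed a fault tolerant PD controller whose two gains rise together, at a rate set by a gate, and return to their nominal values through leakage. The gate is motivated by the concern that continuous adaptation produces unnecessary gain. This raises a quantitative question. How much worse is the adapted gain than the one a designer would have selected with the fault in hand, and can a gate reduce the difference?

Without the gate, the law is the high-gain rule of Willems and Byrnes [2] with the leakage of Ioannou and Kokotović [3]. Its descendants, including funnel control [4] and deadzone-adapted disturbance suppression [5], guarantee error bounds, but do not compare the loop with the best gain for the disturbance that occurred. Tang, Ortega and Praly [6] gave conditions under which switching adaptation on lowers an RMS index. Boffi, Tu and Slotine [7] bounded the regret of parameter-estimating controllers under stochastic noise.

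Hindsight comparisons for arbitrary disturbances belong to online control. Optimal competitive ratios [8] and sharp regret rates [9] are available for known linear plants. For unknown plants, the guarantee in [10] carries an additive term that grows with the horizon and with a bound on the disturbance. These works use broader benchmarks than the present one, and they price the input rather than the gain. Ho [11] found the exact minimax peak for a scalar plant with an unknown pole, a criterion that involves no hindsight benchmark.

The closest result concerns queues. Rutten and Mukherjee [12] drive a server capacity by a leaky integral of the backlog. They prove a competitive ratio of 5 against time-varying benchmarks, and a lower bound of 2.549. The idea that a leaky integrator balances two costs is taken from their work. Their model is a single queue, and their two bounds do not meet.

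The present article obtains matching bounds for an uncertain feedback loop, with no bound on the perturbation. For the positive real loop of Section 2, with leakage below the stated limits, its contributions are:

- a regret bound with sharp constants against fixed gains, and a companion bound against time-varying gains, both valid for every gate bounded away from zero;
- the exact leakage limit up to which adaptation never increases the filtered error energy, uniformly over the input gain and the initial gain;
- the exact competitive ratio $1+\sqrt3/2$ of deterministic causal gain laws against fixed gains, when the horizon is unknown and the input gain is known only from below;
- mean error and mean gain guarantees for the gate of [1], under bounded faults and a constant residual.

No result of [1] is used in the proofs.

## 2 Systems Class and Problem Formulation

The controller of [1] is applied to $\ddot x=\xi(x,\dot x)+b\,g(x,\dot x)u+d+f$, where $g$ is the modeled input gain, $d$ a disturbance and $f$ a fault. The gain increments are $\Delta K_p=k$ and $\Delta K_d=ck$. The tracking error then obeys

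$$
\ddot e=-b\,(K_pe+K_d\dot e+ky)+w,\qquad y\triangleq e+c\dot e, \tag{1}
$$

where $w$ collects $d$, $f$ and all uncompensated terms.

**Assumption 1.** The following conditions hold throughout.

1. $K_p,K_d,c>0$ and $cK_d>1$.
2. The constant $b$ satisfies $b\ge1$. The case $b=1$ is that of [1].
3. The signal $w$ is measurable and locally bounded, and $e(0)=\dot e(0)=0$.

Under the first condition, the recommended regressor of [1] is a positive multiple of $y^2$. The adaptation law becomes

$$
\dot k=\gamma(t)\,y^2-\sigma k,\qquad k(0)\ge0,\quad \sigma\ge0. \tag{2}
$$

A *gate* is any measurable, locally bounded signal $\gamma(t)\ge\gamma_0>0$, however it is generated. After absorbing a constant factor, the gate of [1] is

$$
\gamma=\rho+\begin{cases}\eta_ps,&|e|\ge e_{\rm th},\\ \eta_ns,&|e|<e_{\rm th},\end{cases}
\qquad \dot s=r\,(|e|-e_{\rm th}),\quad s(0)=0. \tag{3}
$$

Here $s$ is kept nonnegative by projection, $r\ge0$ is the fault residual, and $\rho,\eta_p,\eta_n,e_{\rm th}>0$. On the switching surface, $\gamma$ may take any intermediate value.

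A *schedule* is a measurable, locally bounded function $\kappa(t)\ge0$, which may be chosen with full knowledge of $b$ and $w$. Let $y_\kappa$ be the filtered error of (1) with $k$ replaced by $\kappa$ and with the same signal $w$. If $w$ depends on the state, its realized values are replayed. Thus $y_0$ is the response of the nominal PD loop. The notation $\|v\|_T^2=\int_0^Tv^2dt$ is used. Since $c\dot e+e=y$, one has $\|e\|_T\le\|y\|_T$.

Gain is priced by the amount that must be supplied to hold a leaky store above it:

$$
B_T(\kappa)\triangleq\inf\Big\{\bar\kappa(T)+\sigma\!\int_0^T\!\bar\kappa\,dt\ :\ \bar\kappa\ge\kappa,\ \ \dot{\bar\kappa}+\sigma\bar\kappa\ge0\Big\}, \tag{4}
$$

where $\bar\kappa$ is absolutely continuous on $[0,T]$. Three properties follow directly:

- $B_T(\kappa)\ge\sup_{[0,T]}\kappa$, with equality if $\sigma=0$;
- $B_T(\kappa)=\kappa(1+\sigma T)$ for constant $\kappa$;
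- $B_T(k)=\int_0^T\gamma y^2dt$ for a solution of (2) with $k(0)=0$.

For a price $\lambda>0$, the total cost is $J_T(\kappa)\triangleq\|y_\kappa\|_T^2+\lambda B_T(\kappa)$.

A *gain law* is a deterministic causal map from $(e,\dot e,r)$ to a measurable, locally bounded gain $k\ge0$. It may depend on $K_p,K_d,c,\sigma,\lambda$, but not on $b$, $w$ or $T$. It need not have the form (2). It is *$R$-competitive* if, for some constant $A\ge0$,

$$
J_T(k)\le R\,J_T(\kappa)+A \tag{5}
$$

along every closed-loop trajectory, for all $b\ge1$, all $w$, $r$ and $T$, and all constant $\kappa\ge0$.

> **Problem.** Bound the regret $\|y\|_T^2-\|y_\kappa\|_T^2$ of the law (2) for an arbitrary gate. Find the least $R$ for which an $R$-competitive gain law exists, and determine whether a gate is needed to attain it.

## 3 Proposed Approach

The upper bounds use the energy stored in the difference between the adaptive and benchmark loops. The lower bounds use perturbations that force a prescribed error.

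### Weighted Storage

Define the leakage limit

$$
\sigma^\star\triangleq2\min\Big\{\frac1c,\ K_d-\frac1c,\ \frac{K_p}{K_d}\Big\}>0 .
$$

For $\alpha\ge0$, set

$$
\nu=1-c\alpha,\qquad \mu=bcK_d-1-c\alpha,\qquad \chi=\alpha^2+b(K_p-\alpha K_d), \tag{6}
$$

and let $S=\big[y^2+(\mu\nu+c^2\chi)e^2\big]/(2bc)$. Along $\ddot e=-b(K_pe+K_d\dot e)+bv$, comparison of the coefficients of $e^2$, $e\dot e$ and $\dot e^2$ gives

$$
\dot S+2\alpha S=yv-\frac1b\big[\mu(\dot e+\alpha e)^2+\nu\chi e^2\big].
$$

From now on $S$ is taken with $\alpha=\sigma^\star/2$. Then $\nu,\mu,\chi\ge0$ for all $b\ge1$, so that

$$
S\ge\frac{y^2}{2bc},\qquad \dot S+\sigma^\star S\le yv. \tag{7}
$$

Dividing a storage function by a slowly decaying gain is a classical device of absolute stability theory [13, 14]. Here it is applied to two loops with different gains.

**Lemma 1.** Let $\kappa$ be a schedule, let $z=y_\kappa$, and let $\tilde S$ be $S$ evaluated at the difference of the two error states. Let $m>0$ be absolutely continuous with $\dot m\ge-\sigma^\star m$. Then $W=2\tilde S/m$ satisfies $W\ge0$, $W(0)=0$ and, almost everywhere,

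$$
\dot W+y^2-z^2\le h\,y^2,\qquad h\triangleq\frac{(m+\kappa-k)^2}{m(m+2\kappa)}. \tag{8}
$$

*Proof.* The signal $w$ cancels in the difference of the two loops. The difference has output $\tilde y=y-z$ and input $v=\kappa z-ky=(\kappa-k)y-\kappa\tilde y$. By (7), $\dot W\le2\tilde yv/m$. Adding $y^2-z^2=2y\tilde y-\tilde y^2$ gives

$$
\dot W+y^2-z^2\le\frac{2(m+\kappa-k)}m\,y\tilde y-\frac{m+2\kappa}m\,\tilde y^2 .
$$

Maximizing over $\tilde y$ yields (8). ∎

### Test Signals

Any continuously differentiable $y$ with $y(0)=0$ can be *prescribed*. One solves $c\dot e+e=y$ from rest, feeds $e$ and a constant positive residual to the gain law, and defines $w$ by (1). This $w$ is locally bounded, and $e$ is a closed-loop trajectory for it. The resulting gain $k$ does not depend on $b$.

The main test signal is

$$
y(t)=\sqrt{2\beta}\,\big(\exp(\beta t)-1\big),\qquad E(t)\triangleq\exp(2\beta t),\qquad\beta>0. \tag{9}
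$$

Integration shows that $E(t)-4\sqrt{E(t)}\le\|y\|_t^2\le E(t)$.

**Lemma 2.** Let $L=K_p+K_d/c$, let $\kappa\ge4L$ be constant, and let $0\le\varepsilon\le1/10$. Prescribe (9) with $\beta=bc\kappa/\sqrt3$. If

$$
0\le k(t)\le\sqrt3\,\kappa\Big(\frac{E(t)}{E(T)}+\varepsilon\Big)\quad\text{on }[0,T],
$$

then

$$
\|y_\kappa\|_T\le\Big(\frac1{\sqrt2}+\sqrt3\,\varepsilon+\frac{4L}\kappa\Big)\sqrt{E(T)} .
$$

The proof is given in Appendix A.

## 4 Main Results

### 4.1 Regret for an Arbitrary Gate

**Theorem 1.** Consider (1)–(2) under Assumption 1, with any gate $\gamma\ge\gamma_0>0$.

(i) If $\sigma\le\frac25\sigma^\star$, then for every constant $\kappa\ge0$ and every $T$,

$$
\|y\|_T^2-\|y_\kappa\|_T^2\le\frac{\kappa}{\gamma_0}\Big(\frac{\sqrt3}2+\frac{2\sqrt3}9\,\sigma T\Big). \tag{10}
$$

For each fixed plant, with $\gamma\equiv\gamma_0$ and $k(0)=0$, the first constant cannot be lowered. If $\sigma>0$, neither can the second.

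(ii) If $\sigma\le\sigma^\star$, then for every schedule $\kappa$ and every $T$,

$$
\|y\|_T^2-\|y_\kappa\|_T^2\le\frac4{3\gamma_0}B_T(\kappa). \tag{11}
$$

In particular, $\|y\|_T\le\|y_0\|_T$.

(iii) If $\sigma>\sigma^\star$ and the gate is constant or given by (3), then $\|y\|_T>\|y_0\|_T$ for some $b\ge1$, $k(0)>0$, $w$ and $T$.

*Proof.* **Bound (10).** The case $\kappa=0$ follows from (ii), so let $\kappa>0$. Select

$$
m=\max\{k,\sqrt3\kappa\}-\kappa .
$$

Where $k>\sqrt3\kappa$, one has $k\le\frac{\sqrt3}{\sqrt3-1}m<\frac52m$, and hence $\dot m\ge-\sigma k\ge-\sigma^\star m$. Elsewhere $\dot m=0$ almost everywhere. Lemma 1 therefore applies, with

$$
h=h(k)=\frac{\max\{\sqrt3\kappa-k,\,0\}^2}{2\kappa^2}.
$$

Let $H(k)=\int_0^kh$. Then

$$
0\le H\le\frac{\sqrt3}2\kappa,\qquad \max_{k\ge0}k\,h(k)=\frac{2\sqrt3}9\kappa,
$$

the maximum being attained at $k=\kappa/\sqrt3$. By (2), $\gamma hy^2=\frac d{dt}H(k)+\sigma kh(k)$. On every interval it follows that

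$$
\int_{t_1}^{t_2}\gamma hy^2dt\le\kappa\Big(\frac{\sqrt3}2+\frac{2\sqrt3}9\sigma(t_2-t_1)\Big). \tag{12}
$$

Integrating (8) and using $\gamma\ge\gamma_0$ proves (10).

**Sharpness.** For the first constant, prescribe (9) with $\beta=bc\kappa/\sqrt3$, and stop when $\gamma_0E(T)=\sqrt3\kappa$. Since $k(t)\le\gamma_0\|y\|_t^2\le\gamma_0E(t)$, Lemma 2 applies with $\varepsilon=0$ for large $\kappa$. As $\kappa\to\infty$, the horizon $T$ tends to zero and

$$
\|y\|_T^2-\|y_\kappa\|_T^2\ge\big(\tfrac12-o(1)\big)E(T)=\big(\tfrac{\sqrt3}2-o(1)\big)\frac\kappa{\gamma_0}.
$$

For the second constant, prescribe a signal $y$ that equals $\bar y$ for $t\ge1$, where $\gamma_0\bar y^2=\sigma\kappa/\sqrt3$. Then $k\to\kappa/\sqrt3$ and $w\to b(K_p+\kappa/\sqrt3)\bar y$. The benchmark loop is exponentially stable, so

$$
\lim_{T\to\infty}\frac{\|y\|_T^2-\|y_\kappa\|_T^2}T=\frac{\sigma\kappa}{\sqrt3\gamma_0}\left[1-\Big(\frac{K_p+\kappa/\sqrt3}{K_p+\kappa}\Big)^2\right].
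$$

As $\kappa\to\infty$, this equals $\big(\frac{2\sqrt3}9-o(1)\big)\sigma\kappa/\gamma_0$.

**Bound (11).** Let $\bar\kappa$ be admissible in (4). After adding an arbitrarily small constant, it may be assumed positive. Select $m=\max\{k,\bar\kappa\}$, which satisfies $\dot m\ge-\sigma m$, and put $\tau=k/\bar\kappa$.

For fixed $m\ge k\ge0$, the expression $h$ in (8) is nondecreasing in $\kappa$, because $0\le m+\kappa-k\le m+2\kappa$. Replacing $\kappa$ by $\bar\kappa$ gives

$$
h\le h_1(\tau)\triangleq\begin{cases}(2-\tau)^2/3,&\tau\le1,\\ 1/(\tau^2+2\tau),&\tau\ge1.\end{cases}
$$

The function $h_1$ is continuous and decreasing. Its primitive $H_1(\tau)=\int_0^\tau h_1$ therefore satisfies

$$
\tau h_1(\tau)\le H_1(\tau)\le\tfrac79+\tfrac12\ln3<\tfrac43 .
$$

For $\Phi=\bar\kappa H_1(k/\bar\kappa)\ge0$, differentiation gives

$$
\dot\Phi+\sigma\Phi=h_1\,(\dot k+\sigma k)+(H_1-\tau h_1)(\dot{\bar\kappa}+\sigma\bar\kappa)\ge\gamma_0hy^2 .
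$$

Consequently,

$$
\gamma_0\int_0^Thy^2dt\le\Phi(T)+\sigma\!\int_0^T\!\Phi\,dt\le\frac43\Big(\bar\kappa(T)+\sigma\!\int_0^T\!\bar\kappa\,dt\Big).
$$

Integrating (8) and taking the infimum over $\bar\kappa$ proves (11). Part (iii) is proved in Appendix B. ∎

**Remark 1.** The plant enters (10) and (11) only through a nonnegative storage function for the difference of two trajectories, initially zero, with $\dot{\tilde S}+\sigma^\star\tilde S\le\tilde y^\top v$. Both bounds therefore hold, with the same constants, for any plant that admits such a function. The plant may be multivariable, nonlinear and of any order, with $y^2$ read as $|y|^2$.

### 4.2 The Optimal Competitive Ratio

**Theorem 2.** Let Assumption 1 hold, let $\sigma\le\frac25\sigma^\star$, and set $R^\star=1+\sqrt3/2$.

(i) The law (2) with $k(0)=0$ and the constant rate $\gamma=\sqrt3/(2\lambda)$ is $R^\star$-competitive with $A=0$. It also satisfies $J_T(k)\le3J_T(\kappa)$ for every schedule $\kappa$.

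(ii) No gain law is $R$-competitive over the range $b\ge1$ with $R<R^\star$.

(iii) The law (2)–(3) is not $R$-competitive for any $R$, even when $b=1$.

*Proof.* **(i)** Here $B_T(k)=\gamma\|y\|_T^2$, so $J_T(k)=R^\star\|y\|_T^2$. For constant $\kappa$, inequality (10) gives

$$
\|y\|_T^2\le\|y_\kappa\|_T^2+\lambda\kappa(1+\sigma T)=J_T(\kappa).
$$

For a schedule, (11) gives $\|y\|_T^2\le\frac8{3\sqrt3}J_T(\kappa)$, and $\frac8{3\sqrt3}R^\star<3$.

**(ii)** The same error signal is presented to the law under two values of $b$. With $b=1$ the gain has no time to act, so the law cannot afford much of it. With a suitable larger $b$, the gain that it can afford arrives too late.

Put $\phi^\star=\sqrt3/2$, and suppose that (5) holds with $1\le R<1+\phi^\star$. Fix $\varepsilon\in(0,1/20]$ and $N>1$. Prescribe (9) on $[0,T_N]$, where $T_N=\ln N/(2\beta)$, so that $E(T_N)=N$.

*Step 1.* For all sufficiently large $\beta$,

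$$
\lambda k(t)\le\phi^\star E(t)+A\quad\text{on }[0,T_N]. \tag{13}
$$

Suppose otherwise, and let $t_1$ be the infimum of the times at which (13) fails. Take $b=1$ and $\kappa=0$. Then $y_0=y+G[ky]$, where $G$ is the convolution operator with transfer function

$$
G(p)=\frac{b(1+cp)}{p^2+bK_dp+bK_p}. \tag{14}
$$

Its impulse response is bounded, and $k\le(\phi^\star N+A)/\lambda$ on $[0,t_1)$. Since $t_1\le T_N$, Young's convolution inequality gives

$$
\|y_0\|_{t_1}\le(1+C_N/\beta)\|y\|_{t_1},
$$

with $C_N$ independent of $\beta$.

At any time $T$ where (13) fails, (5) and $B_T(k)\ge k(T)$ imply $\|y\|_T^2+\phi^\star E(T)\le R\|y_0\|_T^2$. By continuity, this also holds at $t_1$. Using $\|y\|_{t_1}^2\le E(t_1)$ leads to

$$
\phi^\star\le R(1+C_N/\beta)^2-1,
$$

which is false for large $\beta$.

*Step 2.* A stopping time is now selected at which the gain is nearly maximal relative to $E$. Define

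$$
K(t)=\max\Big\{\sup_{[0,t]}k,\ \varepsilon E(t)/\lambda\Big\}.
$$

Choose $T\in[0,T_N]$ at which $KE^{\varepsilon-1}$ is within a factor $1+\varepsilon$ of its supremum over $[0,T_N]$. Put $\phi=\lambda K(T)/E(T)$. By (13),

$$
\varepsilon\le\phi\le\phi^\star+A/E(T).
$$

Comparison with the time $T_N$ gives $(1+\varepsilon)(\phi^\star+A)E(T)^\varepsilon\ge\varepsilon N^\varepsilon$. Hence $E(T)\to\infty$ as $N\to\infty$, uniformly over the values of $\beta$ allowed by Step 1.

For $t\le T$, write $q=E(t)/E(T)$. The inequality $q^{1-\varepsilon}\le(1-\varepsilon)q+\varepsilon$ gives

$$
k(t)\le(1+\varepsilon)K(T)\,q^{1-\varepsilon}\le K(T)(q+2\varepsilon).
$$

*Step 3.* Set $\kappa=K(T)/\sqrt3$ and $b=\sqrt3\beta/(c\kappa)$. By (13), $\kappa$ is bounded independently of $\beta$, so $b\ge1$ for large $\beta$. Moreover, $\kappa\to\infty$ as $N\to\infty$.

The law produces the same $k$ for this value of $b$. For large $N$, Lemma 2 applies with $2\varepsilon$ in place of $\varepsilon$. Also, $\lambda B_T(k)\ge(\phi-\varepsilon)E(T)$. Dividing (5) by $E(T)$ yields

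$$
1-\frac4{\sqrt{E(T)}}+\phi-\varepsilon\le R\left[\Big(\frac1{\sqrt2}+2\sqrt3\,\varepsilon+\frac{4L}\kappa\Big)^2+\frac{\phi\,(1+\sigma T_N)}{\sqrt3}\right]+\frac A{E(T)} .
$$

Let $N\to\infty$, with $\beta$ growing fast enough that the previous steps apply and $T_N\to0$. Then let $\varepsilon\to0$. By compactness, some $\phi\in[0,\phi^\star]$ satisfies

$$
R\ge\frac{1+\phi}{1/2+\phi/\sqrt3}.
$$

The right-hand side is decreasing in $\phi$ and equals $1+\phi^\star$ at $\phi^\star$. This contradicts $R<1+\phi^\star$.

**(iii)** Take $b=1$ and $\kappa=0$, and prescribe a signal $y$ that equals $2e_{\rm th}$ for $t\ge1$. Then $e\to2e_{\rm th}$ and $s\to\infty$. Given $\Gamma>0$, choose $t_0$ beyond which $e>e_{\rm th}$ and $\gamma\ge\Gamma$.

Add to $y$ a smooth nonnegative pulse of energy $N$, supported in $[t_0,T]$ with $T=t_0+1/\beta$. The pulse raises $e$ by an amount between $0$ and $\sqrt{N/\beta}/c$. Hence $\gamma\ge\Gamma$ persists, while $\gamma$ and $k$ remain bounded on $[0,T]$ as $\beta\to\infty$. The term $G[ky]$ in $y_0=y+G[ky]$ is then bounded as well, and

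$$
\|y_0\|_T^2\to\|y_0\|_{t_0}^2+N,\qquad \liminf_{\beta\to\infty} B_T(k)\ge\Gamma N .
$$

Letting $N\to\infty$ in (5) gives $R\ge\lambda\Gamma$, and $\Gamma$ is arbitrary. ∎

### 4.3 What the Gate Provides

The gate (3) serves a different objective, which is to meet an error specification without knowledge of the fault size. Its variable $s$ acts as a virtual queue in the sense of Neely [15], and the regret bound limits how far this queue can grow.

**Theorem 3.** Consider (1)–(3) under Assumption 1. Let $0<\sigma\le\frac25\sigma^\star$, $\eta_p\ge\eta_n$ and $k(0)=0$. Let $r>0$ be constant and let $w$ be bounded. Then $e,\dot e,s,k$ are bounded, and

$$
\limsup_{T\to\infty}\frac1T\int_0^T|e|\,dt\le e_{\rm th}. \tag{15}
$$

Suppose further that a constant $\kappa>0$ satisfies, for some $\theta\in(0,1)$ and $D\ge0$,

$$
\int_{t_1}^{t_2}y_\kappa^2\,dt\le\theta^2e_{\rm th}^2(t_2-t_1)+D\quad\text{for all }t_2\ge t_1\ge0, \tag{16}
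$$

and that $\rho\le\gamma_\kappa\triangleq\frac{2\sqrt3}9\frac{\sigma\kappa}{(1-\theta^2)e_{\rm th}^2}$. Then

$$
\limsup_{T\to\infty}\frac1T\int_0^Tk\,dt\le\frac{\eta_p}{\eta_n}\cdot\frac{2\sqrt3}9\cdot\frac\kappa{1-\theta^2}+C\eta_p, \tag{17}
$$

where $C$ is independent of $\eta_p$ and $\eta_n$.

*Proof.* Throughout, $C$ denotes constants independent of $\eta_p$ and $\eta_n$. For any nonnegative gain, (7) gives

$$
\dot S+\sigma^\star S\le yw/b-ky^2 .
$$

Dropping the last term and using $S\ge y^2/(2bc)$ yields $|y|\le2c\|w\|_\infty/\sigma^\star$. Thus $y$, $e$ and $\dot e$ are bounded independently of the gain.

For a constant gain $\kappa$, the right-hand side is at most $w^2/(4b^2\kappa)$, so $\sup y_\kappa^2=O(1/\kappa)$. Every sufficiently large $\kappa$ therefore satisfies (16) and $\rho\le\gamma_\kappa$, and these conditions may be assumed in proving all the claims. Take $m$, $h$ and $W$ as in the proof of (10). Since $m\ge(\sqrt3-1)\kappa$, one has $W\le C$.

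Put $\underline\gamma=\rho+\eta_ns$, so that $\underline\gamma\le\gamma\le(\eta_p/\eta_n)\underline\gamma$. Suppose that $\underline\gamma(t_2)>\gamma_\kappa$, and let $t_1<t_2$ be the last earlier time at which $\underline\gamma=\gamma_\kappa$. On $(t_1,t_2]$ the projection is inactive and $\gamma\ge\gamma_\kappa$. Moreover,

$$
y^2\ge e^2+c\tfrac d{dt}e^2\ge e_{\rm th}^2+2e_{\rm th}(|e|-e_{\rm th})+c\tfrac d{dt}e^2 .
$$

Integrate this inequality and apply (8), (12) and (16). The terms proportional to $t_2-t_1$ cancel by the definition of $\gamma_\kappa$, leaving

$$
\frac{2e_{\rm th}}r\big(s(t_2)-s(t_1)\big)\le ce(t_1)^2+W(t_1)+D+\frac{\sqrt3\,\kappa}{2\gamma_\kappa}\le C .
$$

Hence $\underline\gamma\le\gamma_\kappa+C\eta_n$ at all times, so $s$ and $k$ are bounded. Since $r\int_0^T(|e|-e_{\rm th})dt\le s(T)$, inequality (15) follows.

Finally, multiply (8) by $\underline\gamma$ and integrate by parts. The bounds $\dot{\underline\gamma}W\le C\eta_n$, (12) and (16) give

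$$
\limsup_{T\to\infty}\frac1T\int_0^T\underline\gamma\,y^2dt\le\gamma_\kappa\theta^2e_{\rm th}^2+\frac{2\sqrt3}9\sigma\kappa+C\eta_n=\gamma_\kappa e_{\rm th}^2+C\eta_n .
$$

Together with $\sigma\int_0^Tk\,dt\le\int_0^T\gamma y^2dt$, this proves (17). ∎

## 5 Parameter Influence and Tuning Guidelines

### 5.1 Leakage and Coupling: $\sigma$ and $c$

The analysis of [1] bounds $\sigma$ from below in terms of the variation of the gate. The results above need no such condition, and the relevant restriction is instead the upper limit $\sigma^\star$. Beyond it, gain left over from an earlier fault can increase the error energy while it discharges.

For $K_p=\omega_0^2$, $K_d=2\zeta\omega_0$ and the tangent coupling $c=K_d/(2K_p)$ of [1], Assumption 1 requires $\zeta>1/\sqrt2$, and

$$
\sigma^\star=\frac{\omega_0}\zeta\min\{1,\ 4\zeta^2-2\}.
$$

### 5.2 Adaptation Rate: $\gamma$, $\eta_p$ and $\eta_n$

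If gain has a known price $\lambda$, the constant rate $\gamma=\sqrt3/(2\lambda)$ is minimax optimal and requires no estimate of the fault.

If a mean error is specified instead, the gate is appropriate. Consider equal slopes $\eta_p=\eta_n$ and $\rho\le\gamma_\kappa$. For $\theta\le0.78$, the leading term of (17) is smaller than $\kappa$. Thus, if a constant gain would have held the RMS filtered error at 78% of the threshold, in the sense of (16), a sufficiently slow gate uses less gain on average.

## 6 Case Study: Positioning System

The positioning loop of [1] has $K_p=450$, $K_d=35$, $c=0.0322$ and $\sigma=0.0293$. These values give

$$
cK_d\approx1.13,\qquad\sigma^\star\approx7.9,\qquad\tfrac25\sigma^\star\approx3.2 .
$$

Theorem 1 applies with a wide margin. Whatever the gate does, the filtered error energy never exceeds that of the nominal PD loop driven by the same friction signal. The leakage could be raised a hundredfold without losing (10).

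The active term in $\sigma^\star$ is $K_d-1/c$. Appendix B then shows that the limit $\sigma^\star$ is exact already for $b=1$.

The tuning in [1] has $\eta_p/\eta_n\approx10^7$. For a constant residual and a bounded perturbation, the mean error bound (15) holds, but (17) is too large to be informative.

## 7 Conclusions

For a positive real PD loop with moderate leakage, continuous adaptation loses little relative to hindsight. It comes within the factor $1+\sqrt3/2$ of the best fixed gain, for perturbations of any size. When the horizon is unknown and the input gain is known only from below, no deterministic gate or other causal gain law improves this factor. What the error-integrating gate offers instead, under a constant residual, is a mean error guarantee for every bounded fault.

Several questions remain open. The lower bound of Theorem 2 uses the uncertainty in $b$, so the optimal ratio may be smaller when $b$ is known, and it may also be smaller for randomized laws. The constant $4/3$ in (11) and the factor $\eta_p/\eta_n$ in (17) are not claimed to be optimal.

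## Appendix A: Benchmark Response to the Test Signal

This appendix proves Lemma 2. Put $a=K_d/c-1/(bc^2)$, so that $|a|\le L$ and $|a-K_p|\le L$. Equation (1) becomes

$$
c\dot e=y-e,\qquad\dot y=-bc\big[(k+a)y-(a-K_p)e\big]+cw .
$$

Let $F$ be the filter $\omega/(p+\omega)$ with $\omega=bc\kappa=\sqrt3\beta$, started from rest. It preserves nonnegativity and does not increase $\|\cdot\|_T$. The differences $\tilde y=y-y_\kappa$ and $\tilde e$ between the two loops satisfy

$$
\tilde y=\hat y+\frac1\kappa F\big[(a-K_p)\tilde e-a\tilde y\big],\qquad\hat y\triangleq F\big[(1-k/\kappa)y\big].
$$

Since $0\le k\le2\kappa$, one has $\|\hat y\|_T\le\|y\|_T$. Since $\|\tilde e\|_T\le\|\tilde y\|_T$, one also has $\|\tilde y-\hat y\|_T\le(2L/\kappa)\|\tilde y\|_T$. With $\kappa\ge4L$, it follows that $\|\tilde y\|_T\le2\|y\|_T$ and

$$
\|\tilde y-\hat y\|_T\le\frac{4L}\kappa\sqrt{E(T)}. \tag{18}
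$$

Let $Y=\sqrt{2\beta}\exp(\beta t)$ and $q=E(t)/E(T)$, so that $0\le y\le Y$ and $\dot y=\beta Y$. Because $y(0)=0$, the identity $y-F[y]=F[\dot y/\omega]$ holds. Therefore

$$
y-\hat y=\tfrac1{\sqrt3}F[Y]+F[ky/\kappa].
$$

The signals $Y$ and $qY$ are exponentials with rates $\beta$ and $3\beta$. Hence $F[Y]\le\frac{\sqrt3}{1+\sqrt3}Y$ and $F[qY]\le\frac1{1+\sqrt3}qY$. The hypothesis on $k$ now gives

$$
0\le y-\hat y\le\Big(\frac{1+\sqrt3\,q}{1+\sqrt3}+\sqrt3\,\varepsilon\Big)Y .
$$

Finally, $Y^2dt=E(T)\,dq$ and

$$
\int_0^1\Big(\frac{1+\sqrt3\,q}{1+\sqrt3}\Big)^2dq=\frac12 .
$$

Thus $\|y-\hat y\|_T\le(1/\sqrt2+\sqrt3\,\varepsilon)\sqrt{E(T)}$. Combining this with (18) and $y_\kappa=y-\tilde y$ proves the lemma. ∎

## Appendix B: Necessity of the Leakage Limit

This appendix proves Theorem 1(iii). Evaluate (6) at $\alpha=\sigma/2>\sigma^\star/2$. At least one of the following holds: $\nu<0$ for all $b$; $\mu<0$ for $b$ near $1$; or $\chi<0$ for large $b$. The function (14) has a pole-zero cancellation for at most one value of $b$. Choose $b\ge1$ in the relevant range, avoiding that value, and consider

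$$
G_\alpha(p)\triangleq G(p-\alpha)=\frac{b(cp+\nu)}{p^2+(bK_d-2\alpha)p+\chi}.
$$

If $\nu<0$ or $\chi<0$, this function has a zero or a pole in the open right half-plane. If $\mu<0$, its real part at $p=j\Omega$, which has the sign of $\nu\chi+\mu\Omega^2$, is negative for large $\Omega$. In each case $G_\alpha$ is not positive real.

A proper real rational transfer function $G_\alpha$ is positive real if and only if $\int_0^Tv\,G_\alpha[v]\,dt\ge0$ for all $T$ and all square-integrable inputs $v$, starting from rest [16]. By density, there are $T$ and a smooth $v$ with $v(0)=0$ for which this integral is negative.

Take $k(0)=\varepsilon>0$ and prescribe $y=\delta\exp(\alpha t)v$. For small $\delta$, one has $|e|<e_{\rm th}$ on $[0,T]$, so the gate is constant there. Consequently $k=\varepsilon\exp(-\sigma t)+O(\delta^2)$. From $y_0=y+G[ky]$ it follows that

$$
\lim_{\delta\to0}\frac{\|y_0\|_T^2-\|y\|_T^2}{\delta^2}=2\varepsilon\int_0^Tv\,G_\alpha[v]\,dt+O(\varepsilon^2),
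$$

which is negative for small $\varepsilon$. ∎
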